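# The Cost of Finding a Basic Local Maximum of a Bilinear Program

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Methods for nonconvex programming usually divide the work into a local phase, which is supposed to be cheap, and a global phase, which is not. In Konno's cutting plane algorithm for bilinear programs [6], the local phase looks for a locally maximum pair of *basic* feasible solutions. The pair has to be basic because the cut is computed from its simplex tableaux. We will show that this requirement is expensive when the constraints are degenerate, and determine how the expense falls as the requirement is relaxed.

Consider a bilinear program over two bounded polyhedra $X$ and $Y$, where $X$ is defined by $m$ equations in $n$ nonnegative variables. Call a feasible pair *$k$-basic* if each member lies on a face of dimension at most $k$. We prove the following.

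(a) Every such program can be transformed in polynomial time into an equivalent one in which every basic local maximum is a global maximum.

(b) Suppose that $Y$ is accessible only through linear programming, and fix $m$ and $k$. Then $O(n^s)$ linear programs over $Y$, where
$$s=\lceil m/(k+2)\rceil ,$$
suffice either to improve the current solution or to produce a $k$-basic local maximum. No algorithm, even a randomized one, achieves a smaller exponent. This bound needs no complexity assumption.

(c) For explicitly given programs with 0–1 vertices and small integer objective coefficients, a $k$-basic local maximum can be found in polynomial time if $k\ge\delta m$ for a fixed $\delta>0$. The task is NP-hard if $k\le m^{1-\delta}$. Unless FPT = W[1], it is not polynomial for any nondecreasing, efficiently computable $k=o(m)$.

Testing local optimality in quadratic programming was shown to be NP-hard in [9] and [10], and Pardalos and Vavasis [11] asked whether some local optimum might nevertheless be easy to find. Ahmadi and Zhang [1] proved that finding one is NP-hard, and Prokopyev and Ralphs [12] did the same for bilevel linear programs. These are the closest results known to us. Like [1] and [9], we use homogeneity to make a distant solution visible nearby. Their conclusion, however, cannot hold for bilinear programs unless NP = coNP (Corollary 3.6). Here the difficulty comes from the dimension of the face on which the local maximum is required to lie.

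All our lower bounds use degenerate polytopes. Also, the exponent in (b) is exact for the number of linear programs over $Y$, but not for total running time. For the latter we obtain the exponent $s^2+O(1)$, against a conditional lower bound of order $s$.

Section 2 gives the definitions and proves (a). Section 3 develops the algorithm behind the upper bounds, and Section 4 proves the lower bounds. Section 5 works through a small example.

## 2. Definitions and a Program Whose Basic Local Maxima Are Global

We consider the program
$$\max\ \phi(x,y)=c^tx+d^ty+x^tCy\qquad\text{s.t. } x\in X,\ y\in Y, \tag{2.1}$$
where
$$X=\{x\in R^n\mid Ax=b,\ x\ge0\},\qquad Y=\{y\mid A'y=b',\ y\ge 0\},$$
and $A$ has $m\ge1$ rows. Throughout, $X$ and $Y$ are non-empty and bounded. The data are rational, with total encoding length $\ell$. The optimal value $\phi^*$ is attained at a pair of vertices [6, Theorem 2.1]. Let
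$$\Psi(x)=\max\{\phi(x,y)\mid y\in Y\}.$$
This function is convex, and evaluating it takes one linear program over $Y$. Let $\nu$ be the number of distinct values of $\Psi$ on the vertices of $X$.

**Definition 2.1.** The *excess* of a point of a polytope is the dimension of the smallest face containing it. A feasible pair $(x,y)$ is *$k$-basic* if $x$ and $y$ each have excess at most $k$. It is *basic* if it is 0-basic.

In standard form, the excess is the least number of nonbasic variables which must be held at a positive level to represent the point. These are the superbasic variables of [8].

**Definition 2.2.** A feasible pair $(x,y)$ is a *local maximum* if $\phi(x,y)\ge\phi(x',y')$ for all feasible pairs $(x',y')$ sufficiently close to it.

Konno gives a sufficient condition for a basic pair to be a local maximum [6, Theorem 2.2(ii)]. He also introduces $\varepsilon$-locally maximum pairs. These are basic pairs with nonpositive reduced costs such that
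$$\phi(x,y)\ge\phi(x',y')-\varepsilon\quad\text{for all } x' \text{ adjacent to } x \text{ and } y' \text{ adjacent to } y. \tag{2.2}$$
In this section two vertices are adjacent if they span an edge. Under degeneracy a single tableau may display only some of the adjacent vertices. We return to that weaker reading in Section 5.

**Theorem 2.1.** From (2.1) one can construct in polynomial time a bilinear program with objective $\Phi$, bounded feasible regions and optimal value $\phi^*$, such that:

(i) every basic local maximum is a global maximum;

(ii) every basic pair satisfying (2.2) has value at least $\phi^*-\varepsilon$;

(iii) every basic pair yields a basic pair of (2.1) with the same value.

*Proof.* Let $i$ and $j$ range over the integers modulo 4. Define $\hat X$ by the following constraints on scalars $\lambda_i$ and vectors $x^{i0},x^{i1}$:
$$\sum_i\lambda_i=1,\qquad \lambda_i\ge0,\qquad Ax^{ia}=\lambda_ib,\qquad x^{ia}\ge0\qquad(a=0,1).$$
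Since $X$ is bounded, $\lambda_i=0$ forces $x^{i0}=x^{i1}=0$. Thus $\hat X$ is the join of four copies of $X\times X$. Its vertices may be written $(i;x^0,x^1)$, where $\lambda_i=1$ and $x^0,x^1$ are vertices of $X$. Two vertices with different $i$ are adjacent, because the only feasible points supported in the union of their supports are their convex combinations.

Define $\hat Y$ in the same way, with variables $\mu_j,y^{j0},y^{j1}$. Put $a(i,j)=0$ if $j-i\in\{0,1\}$ and $a(i,j)=1$ otherwise. Let
$$\Phi=\sum_{i,j}\left[\mu_j\,c^tx^{ia}+\lambda_i\,d^ty^{ja}+(x^{ia})^tCy^{ja}\right],\qquad a=a(i,j).$$
At vertices $\hat x=(i;x^0,x^1)$ and $\hat y=(j;y^0,y^1)$ the value is $v=\phi(x^a,y^a)$, where $a=a(i,j)$. This proves (iii) and shows that the optimal value is $\phi^*$.

Given such a pair, let $(i',j')=(i-1,j+1)$ if $j-i$ is even, and $(i',j')=(i+1,j-1)$ if it is odd. In both cases
$$a(i',j)=a(i,j')=a,\qquad a(i',j')=1-a .$$
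Let $(x^*,y^*)$ be a basic optimal pair of (2.1). Let $\hat x'$ be the vertex in copy $i'$ with $x^a$ in position $a$ and $x^*$ in position $1-a$. Define $\hat y'$ in copy $j'$ likewise. Then
$$\Phi(\hat x',\hat y)=\Phi(\hat x,\hat y')=v,\qquad\Phi(\hat x',\hat y')=\phi^* .$$
Since $\hat x'$ is adjacent to $\hat x$ and $\hat y'$ to $\hat y$, (ii) follows. Moreover, for $0\le t\le1$,
$$\Phi\big((1-t)\hat x+t\hat x',\ (1-t)\hat y+t\hat y'\big)=v+t^2(\phi^*-v),$$
which gives (i). ||

## 3. Test Sets and a Climbing Algorithm

A degenerate vertex may have a great many neighbors. We will show that every polytope in standard form has a point of small excess with a neighborhood spanned by comparatively few vertices, and that these vertices can be computed.

Let $M$ be a linear subspace of a coordinate space. Write $M^+$ for its cone of nonnegative vectors, and $M_T$ for the subspace of its vectors supported in an index set $T$. A *ray of $M$* is a nonzero vector on an extreme ray of $M^+$. Its *size* is the cardinality of its support. We use two standard facts:

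- A nonzero $r\in M^+$ with support $T$ is a ray if and only if $\dim M_T=1$.
- Every vector of $M^+$ supported in $T$ is a sum of at most $\dim M_T$ rays (Carathéodory's theorem).

By the first fact, in at most $n$ coordinates there are at most $n^s$ rays of size at most $s$, up to scaling. They can be listed by inspecting all possible supports.

Let $S$ be the support of some $z\in M^+$. Let $\pi$ delete the coordinates in $S$, and put $M/S=\pi(M)$. Adding a large multiple of $z$ makes the coordinates in $S$ positive, so
$$(M/S)^+=\pi(M^+). \tag{3.1}$$
The codimension of $M/S$ is taken in the space of the remaining coordinates.

**Lemma 3.1.** Let $r'$ be a ray of $M/S$ with support $T$. By linear programming one can find a ray $r$ of $M$, called a *lift* of $r'$, such that $\pi r$ is a positive multiple of $r'$. Furthermore,
$$\dim M_{S\cup T}=\dim M_S+1,\qquad \operatorname{codim}M/(S\cup T)=\operatorname{codim}M/S-(|T|-1).$$

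*Proof.* The map $\pi$ sends $M_{S\cup T}$ onto the line $(M/S)_T$ with kernel $M_S$, which gives the first equation. Passing from $M/S$ to $M/(S\cup T)$ deletes $|T|$ coordinates and has that line as kernel, which gives the second.

Now maximize $\sum_{j\in T}x_j$ over the nonnegative vectors of $M_{S\cup T}$ with coordinate sum 1. The optimum is positive by (3.1), and any optimal vertex is a lift. ||

The next lemma limits how much rays can grow when the deleted constraints are restored. Restoring constraints in stages is the idea of the double description method [7].

**Lemma 3.2.** Let $u$ be a ray of $M$ with support $S$, where $|S|\le s$. If every ray of $M/S$ has size at most $s$, then every ray of $M$ has size at most $s^2$.

*Proof.* Let $r$ be a ray of $M$ with support $T$. Then
$$\dim M_{S\cup T}\le\dim M_T+|S\setminus T|=1+|S\setminus T| .$$
The map $\pi$ sends $M_{S\cup T}$ onto $(M/S)_{T\setminus S}$ and annihilates $u$. Hence $\dim (M/S)_{T\setminus S}\le|S\setminus T|$, and $\pi r$ is a sum of at most $|S\setminus T|$ rays of $M/S$. Therefore
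$$|T|\le|S\cap T|+s\,|S\setminus T|\le s\,|S|\le s^2.\qquad ||$$

**Proposition 3.3.** Given a rational subspace $M\subseteq R^n$ and an integer $s\ge1$, one can find a ray of size greater than $s$, or establish that there is none, in time $n^{s^2}$ times a polynomial in the input length.

*Proof.* If $M^+=\{0\}$, there is no ray. Otherwise find a ray $u$ by linear programming, and let $S$ be its support. If $|S|>s$, return $u$. If not, apply the procedure recursively to $M/S$.

If the recursive call returns a ray, return its lift, whose size is at least as large. Otherwise Lemma 3.2 shows that all rays of $M$ have size at most $s^2$, and we list them all to obtain the answer.

The recursion has depth at most $n$. Every subspace encountered is a coordinate projection of the original one, so it has a description of polynomial length. ||

When $M$ is the space of circulations of a digraph, this is the problem of finding a long directed cycle, for which faster methods are known [4].

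**Theorem 3.4.** Let $P=\{x\mid Ax=b,\ x\ge0\}$ be non-empty and bounded, with at most $m$ equations and $n$ variables. Let $k\ge0$ be an integer and $s=\lceil m/(k+2)\rceil$. In time $n^{s^2}$ times a polynomial in the input length, one can find

(i) a point $z\in P$ of excess at most $k$, and

(ii) a set $W$ of at most $n^s+k+1$ vertices of $P$ whose convex hull is a neighborhood of $z$ in $P$.

*Proof.* If $b=0$, then $P=\{0\}$. Assume $b\neq0$, and let $M$ consist of the vectors $x$ for which $Ax$ is a multiple of $b$. Then $\operatorname{codim}M\le m-1$. Since $P$ is non-empty and bounded, $M^+$ is the cone generated by $P$. We scale the rays of $M$ so that they are the vertices of $P$.

Start with $S=\emptyset$. As long as Proposition 3.3 finds a ray of $M/S$ whose support $T$ has $|T|>s$, record a lift of that ray and replace $S$ by $S\cup T$. Let $w_1,\dots,w_p$ be the recorded vertices. At each stage $S$ is the support of the sum of those recorded so far.

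By Lemma 3.1, each replacement lowers the codimension of $M/S$ by at least $s$. Hence
$$ps\le m-1<(k+2)s,$$
and so $p\le k+1$. The same lemma gives $\dim M_S=p$. Each $w_i$ has a positive coordinate at which its predecessors vanish, so $w_1,\dots,w_p$ form a basis of $M_S$.

At the end, all rays of $M/S$ have size at most $s$. List them and let $r_1,\dots,r_N$ be their lifts, where $N\le n^s$. Put
$$W=\{w_1,\dots,w_p,r_1,\dots,r_N\}.$$
If $p=0$, then $W$ contains every vertex of $P$, and any vertex will serve as $z$. Otherwise let $z=(w_1+\dots+w_p)/p$. The smallest face containing $z$ is $P\cap M_S$, which has dimension $p-1\le k$.

Let $x$ be a vertex of $P$. The vector $\pi x$ is a nonnegative combination of the $\pi r_j$. Hence $x=\sum\alpha_jr_j+\sum\beta_iw_i$ with all $\alpha_j\ge0$, and
$$z+t(x-z)=\sum_j t\alpha_jr_j+\sum_i\Big(\frac{1-t}{p}+t\beta_i\Big)w_i .$$
For small $t>0$ all coefficients are nonnegative. Applying $A$ shows that they sum to 1. Choosing one such $t$ for all vertices, we obtain $z+t(P-z)\subseteq\operatorname{conv}W$.

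Finally, if $x'\in P$ is close enough to $z$, then $z+(x'-z)/t$ is nonnegative and thus lies in $P$. So $z+t(P-z)$ is a neighborhood of $z$ in $P$. ||

We now add this test to the mountain climbing procedure of [6].

**Algorithm (Climbing with a Test Set)**

*Step 0.* Choose a vertex $x$ of $X$. Compute $v=\Psi(x)$ and a vertex $y$ of $Y$ attaining it.

*Step 1.* Maximize $\phi(\cdot,y)$ over $X$. If the maximum exceeds $v$, let $W$ consist of one optimal vertex. Otherwise the maximum equals $v$. In that case let $F$ be the face of optimal solutions, and obtain $z$ and $W$ by applying Theorem 3.4 to $F$.

*Step 2.* Compute $\Psi(w)$ for each $w\in W$. If $\Psi(w)>v$ for some $w$, set $x=w$ and $v=\Psi(w)$, let $y$ be a vertex attaining this value, and go to Step 1. Otherwise HALT and return $(z,y)$.

Theorem 3.4 applies because $F$ is obtained from $X$ by fixing at zero the variables with nonzero reduced cost in an optimal dual solution. In the first case of Step 1 we have $\Psi(w)>v$, so the algorithm halts only when $z$ has just been computed.

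**Theorem 3.5.** Let $s=\lceil m/(k+2)\rceil$. The algorithm halts after at most $\nu$ passes. It returns a local maximum $(z,y)$ in which $z$ has excess at most $k$ and $y$ is a vertex. Each pass solves at most $n^s+k+1$ linear programs over $Y$ and takes time $n^{s^2}\ell^{O(1)}$.

*Proof.* The number $v$ is always the value of $\Psi$ at a vertex, and it increases in every pass but the last. Together with Theorem 3.4, this gives all the bounds.

It remains to prove local maximality. At termination $\phi(z,y)=v$, and $\Psi\le v$ on $\operatorname{conv}W$ by convexity. If $F=X$, we are done. Otherwise let $V$ be the convex hull of the vertices of $X$ outside $F$. There is a $\gamma>0$ such that $\phi(\cdot,y)\le v-\gamma$ on $V$. Consequently $\phi(\cdot,y')\le v$ on $V$ for all $y'\in Y$ close to $y$.

Write $x'\in X$ as $(1-t)x_F+tx_V$, with $x_F\in F$, $x_V\in V$ and $0\le t\le1$. Then $t\gamma\le v-\phi(x',y)$. As $x'\to z$, it follows that $t\to0$ and $x_F\to z$. So $x_F\in\operatorname{conv}W$ when $x'$ is close to $z$, and
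$$\phi(x',y')\le(1-t)\Psi(x_F)+t\,\phi(x_V,y')\le v.\qquad ||$$

**Corollary 3.6.** Fix $\delta>0$ and suppose that $k\ge\delta m$.

(i) Finding a $k$-basic local maximum reduces in polynomial time to a problem in the local search class PLS. It is therefore not NP-hard unless NP = coNP.

(ii) It takes polynomial time if $X$ and $Y$ have 0–1 vertices and $c,d,C$ are integral and written in unary.

*Proof.* Here $s\le\lceil1/\delta\rceil$, so one pass takes polynomial time. For (i), take the vertices of $X$ as states, $\Psi$ as their measure, and one pass as the improvement routine. By [5], no problem in PLS is NP-hard unless NP = coNP. In case (ii), $\Psi$ takes polynomially bounded integer values at vertices, so $\nu$ is polynomially bounded. ||

## 4. Lower Bounds

Both lower bounds use the same polytope. Connect a source to a sink by $K$ internally disjoint chains, each consisting of $r$ consecutive bundles of $q$ parallel arcs. Let $X(K,r,q)$ be the set of unit flows in this network. Writing $x_{iaj}\ge0$ for the flow on arc $j$ of bundle $a$ in chain $i$, the constraints are
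$$\sum_jx_{iaj}=\sum_jx_{i,a+1,j}\qquad(1\le i\le K,\ 1\le a<r), \tag{4.1}$$
$$\sum_i\lambda_i(x)=1,\qquad\text{where }\lambda_i(x)=\sum_jx_{i1j}. \tag{4.2}$$
There are $K(r-1)+1$ equations and $Krq$ variables. The vertices are the paths. For $h\in\{1,\dots,q\}^r$, we write $(i;h)$ for the path which uses arc $h_a$ in bundle $a$ of chain $i$.

If $\lambda_i(x)>0$, then the smallest face containing $x$ contains a path of chain $i$. Paths from different chains are linearly independent. Hence
$$\text{a point of excess at most } k \text{ uses at most } k+1 \text{ chains.} \tag{4.3}$$

We first consider algorithms which know $\phi$ and $X$, but reach $Y$ only by submitting a linear objective and receiving an optimal vertex. Here $Y$ may be any polytope, any objective may be submitted, and all other computation is free. The algorithm of Section 3 is of this kind, and its correctness does not depend on how $Y$ is described. For $\nu\le2$ it makes at most $2(n^s+k+1)+1$ calls.

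**Theorem 4.1.** Let $m\ge1$ and $k\ge0$. Put $K=k+2$, $s=\lceil m/K\rceil$ and $q=\lfloor n/(Ks)\rfloor$, and assume $q\ge4K$. Suppose that a randomized algorithm of the above kind makes at most $T$ calls. Suppose also that it finds a $k$-basic local maximum with probability at least $1/2$ whenever $\nu\le2$ and $X$ has at most $m$ equations and $n$ variables. Then
$$T\ \ge\ \frac{q^s}{4K}-1 .$$
Thus, for fixed $m$ and $k$, the worst-case number of calls needed on these programs is $\Theta\big(n^{\lceil m/(k+2)\rceil}\big)$.

*Proof.* Let $X=X(K,s,q)$. It has $K(s-1)+1\le m$ equations and at most $n$ variables. Let $L$ be the subspace defined by (4.1). We identify each vector $y\in L$ with the linear function $y(p)=p^ty$ on $L$, and take $\phi(x,y)=y(x)$. All our polytopes $Y$ lie in $L$. By orthogonal projection we may therefore assume that every submitted objective is a vector $p\in L$.

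*The instances.* For each arc $e$, let $f_e(p)=-p_e$. Put $\eta=1/(sq)$, and for each path $(i;h)$ let
$$g_i^h(p)=\eta\Big[\tfrac12\lambda_i(p)-\sum_{a=1}^s\big(\lambda_i(p)-p_{iah_a}\big)\Big].$$
Define
$$Y_0=\operatorname{conv}\big(\{0\}\cup\{f_e\mid e\text{ an arc}\}\big),\qquad Y_h=\operatorname{conv}\big(Y_0\cup\{g_1^h,\dots,g_K^h\}\big).$$
The function $g_i^h$ equals $\eta/2$ at $(i;h)$. It is negative at the other paths of chain $i$ and zero on the other chains. So for $Y=Y_h$ the values of $\Psi$ at vertices are $0$ and $\eta/2$, and $\nu=2$.

The points $0$ and $f_e$ are vertices of every $Y_h$. Indeed, the all-ones objective is maximized only at $0$. Now change its entry at $e$ to $-1$, and its entry at another arc of the same bundle to $3$. The resulting objective lies in $L$, and every $g_i^h$ has value at most $\eta(3-q/2)<0$. It is therefore maximized only at $f_e$.

*What one call reveals.* The maximum of $y(p)$ over $Y_0$ is
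$$\mu=\max\{0,\ \max_e(-p_e)\}.$$
Say that $p$ *exposes* $h$ if $g_i^h(p)>\mu$ for some $i$. We claim that each $p\in L$ exposes at most $K$ vectors $h$.

Fix $i$, write $\lambda=\lambda_i(p)$, and put
$$D_a(h)=\lambda-p_{iah_a}=\sum_{j\ne h_a}p_{iaj}\ \ge\ -q\mu .$$
If $h$ and $h'$ differ in position $a$, then
$$D_a(h)+D_a(h')=\lambda+\sum_{j\ne h_a,h'_a}p_{iaj}\ \ge\ \lambda-q\mu .$$
Use this bound in position $a$ and the previous one in the other positions. We obtain
$$g_i^h(p)+g_i^{h'}(p)\le\eta(2s-1)q\mu\le2\mu .$$
So for each $i$, at most one $h$ has $g_i^h(p)>\mu$. This proves the claim.

*Counting the successes.* Fix a rule for answering calls over $Y_0$. Over $Y_h$, give the same answer whenever $p$ does not expose $h$. That answer is then an optimal vertex of $Y_h$.

Fix the random choices of the algorithm and run it on $Y_0$ for at most $T$ calls. For all but at most $KT$ vectors $h$, the run on $Y_h$ is identical. We count the vectors $h$ for which the output $(x,y)$ of this run, if there is one, is a $k$-basic local maximum over $X\times Y_h$. We may assume that there is at least one such $h$, so that $x\in X$ and $y\in L$.

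Suppose first that $y\notin Y_0$. Choose $p\in L$ such that $y(p)$ exceeds the maximum over $Y_0$. Then $y\in Y_h$ only if $p$ exposes $h$. This leaves at most $K$ vectors $h$.

Suppose next that $y\in Y_0$. Fix a representation $y=\sum_{e\in J}\alpha_ef_e$ with $\alpha_e>0$ and $\sum\alpha_e\le1$. The smallest face of $Y_h$ containing $y$ contains every $f_e$ with $e\in J$. Any set of fewer than $q$ of the $f_e$ is linearly independent, since fewer than $q$ coordinates can be prescribed freely in (4.1). As $y$ has excess at most $k$, we get $|J|\le k+1$.

By (4.3), some chain $i$ is not used by $x$. Let $h$ be such that the path $x^*=(i;h)$ avoids $J$, and put $y^*=g_i^h$. Then $y(x^*)=y^*(x)=0$, and $v=y(x)\le0$. Hence for $0<t\le1$,
$$\phi\big((1-t)x+tx^*,\ (1-t)y+ty^*\big)=(1-t)^2v+t^2\eta/2>v .$$
So $(x,y)$ can be a local maximum only if $(i;h)$ meets $J$. This leaves at most $(k+1)q^{s-1}$ vectors $h$.

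Averaging over a uniformly chosen $h$ and over the random choices of the algorithm gives
$$\frac12\ \le\ \frac{K(T+1)}{q^s}+\frac{k+1}{q}\ \le\ \frac{K(T+1)}{q^s}+\frac14 .\qquad ||$$

We turn to algorithms which see all the data. Call (2.1) a *chain program* if $X=Y=X(K,r,q)$, $c=d=0$, and the entries of $C$ lie in $\{-2,-1,0,1\}$. Corollary 3.6(ii) applies to chain programs.

We use three known facts about deciding whether a graph on $q$ nodes has a clique of size $r$. The problem is NP-complete. It has no algorithm with running time $g(r)q^{O(1)}$ unless FPT = W[1] [3]. It has none with running time $g(r)q^{o(r)}$ unless the exponential time hypothesis fails [2]. Here and below, $g$ is any computable function.

**Theorem 4.2.** Let $k(m)=o(m)$ be a nondecreasing function with nonnegative integer values, computable in time polynomial in $m$. Consider the task of finding a $k(m)$-basic local maximum of a chain program with $\nu\le2$.

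(i) If $k(m)\le m^{1-\delta}$ for a fixed $0<\delta\le1$, the task is NP-hard. In particular, this holds for basic local maxima.

(ii) It cannot be done in time $g(m)n^{O(1)}$ unless FPT = W[1].

(iii) It cannot be done in time $g(m)\,n^{o(m/(k(m)+2))}$ unless the exponential time hypothesis fails.

*Proof.* Let a graph on $\{1,\dots,q\}$ and an integer $r$ with $2\le r\le q$ be given. Let $K\ge3$ be the least integer such that
$$K\ge2k\big(K(r-1)+1\big)+3 .$$
It exists because $k(m)=o(m)$. Put $m=K(r-1)+1$ and $k=k(m)$. Minimality and monotonicity give $K=2k+3$.

Say that $(a,j)$ and $(a',j')$ *conflict* if $a=a'$ and $j\ne j'$, or if $a\ne a'$ and $\{j,j'\}$ is not an edge. On $X=Y=X(K,r,q)$ define
$$\phi(x,y)=\sum_{i=1}^K\Big[\lambda_i(x)\lambda_i(y)-2\sum x_{iaj}\,y_{ia'j'}\Big],$$
where the inner sum runs over ordered conflicting pairs. This is a chain program.

A pair of paths from different chains has value 0. A pair $(i;h),(i;h')$ has value 1 if $h=h'$ and $h$ lists a clique of size $r$. Otherwise it has value at most $-1$. Thus $\Psi$ takes only the values 0 and 1 at vertices.

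If there is no clique, then $\phi\le0$ on all of $X\times Y$. Suppose instead that $h$ lists a clique, and let $(x,y)$ be a $k$-basic pair of value $v\le0$. By (4.3), some chain $i$ is used by neither $x$ nor $y$. With $x^*=(i;h)$ and $0<t\le1$ we have
$$\phi\big((1-t)x+tx^*,\ (1-t)y+tx^*\big)=(1-t)^2v+t^2>v ,$$
so $(x,y)$ is not a local maximum. Consequently, any $k$-basic local maximum has positive value if and only if the graph has a clique of size $r$.

In case (i), $K\le5(Kr)^{1-\delta}$. Hence $K\le(5r)^{1/\delta}$, and the reduction is polynomial. For (ii) and (iii), observe that $K$ and $m$ depend only on $r$, that $n=Krq$, and that $m\ge r$ and $m/(k+2)\le2r$. The stated running times would therefore solve the clique problem in time $g'(r)q^{O(1)}$ and $g'(r)q^{o(r)}$ respectively, with $g'$ computable. ||

This also limits any strengthening of the sufficient condition in [6, Theorem 2.2(ii)], whose certificate is a pair of bases.

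**Corollary 4.3.** Consider a polynomial time test applied to a feasible pair together with a certificate of polynomial length. Suppose that it accepts only local maxima, and that it accepts at least one basic pair in every chain program. Then NP = coNP.

*Proof.* Use the construction above with $k=0$. The graph has no clique of size $r$ if and only if the test accepts some basic pair of value at most 0. ||

## 5. Numerical Example

Take $X=Y=X(3,2,2)$, so that $m=4$ and $n=12$. Put $\sigma_i(x)=x_{i12}+x_{i22}$, and maximize
$$\phi(x,y)=\sum_{i=1}^3\big[\lambda_i(x)\lambda_i(y)-2\sigma_i(x)\lambda_i(y)-2\lambda_i(x)\sigma_i(y)\big].$$
A pair of paths from different chains has value 0. Within one chain the values are as follows.

| $h\ \backslash\ h'$ | 11 | 12 | 21 | 22 |
|---|---|---|---|---|
| **11** | 1 | −1 | −1 | −3 |
| **12** | −1 | −3 | −3 | −5 |
| **21** | −1 | −3 | −3 | −5 |
| **22** | −3 | −5 | −5 | −7 |

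Consider $x=(1;22)$ and $y=(2;22)$, with bases
$$\{x_{112},x_{122},x_{221},x_{322}\},\qquad\{y_{212},y_{222},y_{121},y_{322}\}.$$
The nonzero reduced costs in each tableau are $-3$, $-5$ and $-2$. Among the paths $(i;11)$, one pivot from $x$ reaches only $(2;11)$, and one pivot from $y$ reaches only $(1;11)$. So the pair passes (2.2) with $\varepsilon=0$ if only these two tableaux are inspected.

Nevertheless it is not a local maximum. Moving both members a fraction $t$ of the way to $(3;11)$ gives the value $t^2$. Since $x$ is then a limit of points with $\Psi>0$, no cut which retains all improving points can remove it.

Now apply the algorithm of Section 3 to this pair. The face $F$ consists of the flows in chains 1 and 3.

For $k=0$ we have $s=2$. No ray has size greater than 2, so $W$ contains all eight vertices of $F$, and the algorithm moves to a global maximum.

For $k=2$ we have $s=1$. The construction may record $w_1=(1;22)$ and $w_2=(3;22)$. The other members of $W$ are then $(1;12)$, $(1;21)$, $(3;12)$ and $(3;21)$, and $\Psi$ vanishes on all six. The algorithm halts at the local maximum
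$$\big(\tfrac12(w_1+w_2),\ y\big),$$
which has value 0 and whose first member is the midpoint of an edge. Every basic local maximum of this program has value 1.

## References

[1] Ahmadi, A.A. and Zhang, J. "On the Complexity of Finding a Local Minimizer of a Quadratic Function over a Polytope," *Mathematical Programming*, 195 (2022), 783–792.

[2] Chen, J., Huang, X., Kanj, I.A. and Xia, G. "Strong Computational Lower Bounds via Parameterized Complexity," *Journal of Computer and System Sciences*, 72 (2006), 1346–1367.

[3] Downey, R.G. and Fellows, M.R. "Fixed-Parameter Tractability and Completeness II: On Completeness for W[1]," *Theoretical Computer Science*, 141 (1995), 109–131.

[4] Gabow, H.N. and Nie, S. "Finding a Long Directed Cycle," *ACM Transactions on Algorithms*, 4, No. 1 (2008).

[5] Johnson, D.S., Papadimitriou, C.H. and Yannakakis, M. "How Easy Is Local Search?" *Journal of Computer and System Sciences*, 37 (1988), 79–100.

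[6] Konno, H. "A Cutting Plane Algorithm for Solving Bilinear Programs," Research Memorandum RM-75-61, International Institute for Applied Systems Analysis, Laxenburg, Austria, December 1975.

[7] Motzkin, T.S., Raiffa, H., Thompson, G.L. and Thrall, R.M. "The Double Description Method," in *Contributions to the Theory of Games II*, Princeton University Press, 1953, 51–73.

[8] Murtagh, B.A. and Saunders, M.A. "Large-Scale Linearly Constrained Optimization," *Mathematical Programming*, 14 (1978), 41–72.

[9] Murty, K.G. and Kabadi, S.N. "Some NP-Complete Problems in Quadratic and Nonlinear Programming," *Mathematical Programming*, 39 (1987), 117–129.

[10] Pardalos, P.M. and Schnitger, G. "Checking Local Optimality in Constrained Quadratic Programming Is NP-Hard," *Operations Research Letters*, 7 (1988), 33–35.

[11] Pardalos, P.M. and Vavasis, S.A. "Open Questions in Complexity Theory for Numerical Optimization," *Mathematical Programming*, 57 (1992), 337–339.

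[12] Prokopyev, O.A. and Ralphs, T.K. "On the Complexity of Finding Locally Optimal Solutions in Bilevel Linear Optimization," *Operations Research*, doi:10.1287/opre.2024.1411.
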